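\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algpseudocode,algorithm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\algtext*{EndIf}
\algtext*{EndFor}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vo}{\mathbf{o}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\Large Maximizing $r$-Wise Monotone $k$-Set Functions:\\
A Deterministic Constant Factor and the Limits of Randomized Greedy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximization, with value queries, of non-negative $k$-set functions that are submodular in every orthant and $r$-wise monotone. Ward and \v{Z}ivn\'y obtained the ratio $1/(1+r)$ deterministically with $O(kn)$ queries. We improve this to $\max\{2/(r+2)-\varepsilon,\ 0.13\}$, still deterministically and with $O(kn)$ queries for each fixed $\varepsilon>0$. In particular, the deterministic ratio no longer tends to zero with $r$.

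For $r=k$, Ward and \v{Z}ivn\'y gave a randomized algorithm with ratio $1/(1+\sqrt{k/2})$. We prove that this ratio is optimal if and only if $k\le 8$. For $3\le k\le8$ we give a matching query lower bound, and for each $k\ge9$ we give a polynomial-time algorithm with a larger ratio. For $3\le r<k$ we obtain the randomized ratio $4/(3+\sqrt{8r+1})$.
\end{abstract}

\section{Introduction}

Let $U$ be a set of $n$ elements and let $[k]=\{1,\ldots,k\}$. A \emph{$k$-set function} $f:\{0,\ldots,k\}^U\to\R_+$ assigns a value to each way of giving labels from $[k]$ to some of the elements, where $0$ stands for no label. Write $f_{i,e}(\vs)$ for the change in $f(\vs)$ when an unlabeled element $e$ receives label $i$. The function is \emph{submodular in every orthant} if labeling further elements never increases $f_{i,e}(\vs)$. It is \emph{$r$-wise monotone} if
\[
\sum_{i\in I}f_{i,e}(\vs)\ \ge\ 0
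\]
for every $\vs$, every unlabeled $e$, and every set $I$ of $r$ labels.

Ward and \v{Z}ivn\'y~\cite{WZ} introduced this hierarchy and showed that its level $r=2$ consists of the $k$-submodular functions of Huber and Kolmogorov~\cite{HK}. Higher levels contain further natural objectives, such as that of arranging a directed graph in $k$ layers so that many edges point forward. The two main algorithmic results of~\cite{WZ} are a deterministic $1/(1+r)$-approximation for every $r$ and a randomized $1/(1+\sqrt{k/2})$-approximation for $r=k$. This paper improves both.

\subsection{Related work}

Later work has concentrated on $r\le2$. Iwata, Tanigawa, and Yoshida~\cite{ITY} gave randomized algorithms with ratio $1/2$ for $r=2$ and $k/(2k-1)$ for $r=1$. Oshima~\cite{Osh16} derandomized the second of these by the method of Buchbinder and Feldman~\cite{BF18}. For $r=2$, the work of Oshima~\cite{Osh21} and Aggarwal~\cite{Agg} gives, up to an arbitrarily small loss, the randomized ratios $(\sqrt{17}-3)/2$ for $k=3,4$ and $k/(2k-1)$ for $k\ge5$. Chen~\cite{Chen} proved that exceeding $k/(2k-1)$ by a constant takes exponentially many queries, even for $r=1$. For $r\ge3$ we know of no published improvement on the bounds of~\cite{WZ}.

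We draw on several earlier ideas. Growing several disjoint greedy solutions at once is a known device in submodular maximization~\cite{BFG,FHK}. Buchbinder and Feldman~\cite{BF25} combine it with one random choice per part to keep a sample space small, and our deterministic algorithms follow that plan. The new difficulty is that a label chosen by the algorithm excludes the optimal label of the same element. We also use the hybrid solutions of Buchbinder et al.~\cite{BFNS} and the proportional choice between the two best labels of Chen et al.~\cite{CCG}. Section~\ref{sec:rlessk} extends the cone of label pairs used by Aggarwal~\cite{Agg}, and treats a greedy step as a game, as does Soma~\cite{Soma}. Our lower bound follows the hidden-partition method of~\cite{FMV,Von,ITY}.

\subsection{Contributions}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is a deterministic algorithm that, for all $2\le r\le k$, approximates the maximum of any $k$-set function that is submodular in every orthant and $r$-wise monotone to a factor of
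\[
\max\Bigl\{\frac{2}{r+2}-\varepsilon,\ 0.13\Bigr\}.
\]
It makes $O(kn)$ queries, where the hidden constant depends only on $\varepsilon$.
\end{theorem}

In Section~\ref{sec:const}, we prove the bound $0.13$, which needs no monotonicity. For $k\ge90$ it exceeds even the randomized ratio of~\cite{WZ}. The hidden constant is large, so we also show that $3kn+1$ queries give the ratio $1/12$.

In Section~\ref{sec:small}, we prove the bound $2/(r+2)-\varepsilon$. Up to $\varepsilon$, this raises the deterministic ratio from $1/4$ to $2/5$ for $r=3$, and from $1/5$ to $1/3$ for $r=4$.

In Section~\ref{sec:rand}, we turn to randomized algorithms. We obtain the ratio $4/(3+\sqrt{8r+1})$ for $3\le r<k$, and a ratio above $1/(1+\sqrt{k/2})$ for $r=k\ge9$. The latter gain is explicit and independent of $n$, but very small.

In Section~\ref{sec:hard}, we show that no such gain is possible for $r=k\le8$. For these parameters, this answers the question about hardness raised in~\cite{WZ}.

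\section{Preliminaries}

A vector in $\{0,\ldots,k\}^U$ is a \emph{partial solution}, and it is an \emph{orthant} if it has no zero entry. We write $\vx|_S$ for the result of setting the entries of $\vx$ outside $S$ to zero, and $\vs\preceq\vx$ if $\vs=\vx|_S$ for some $S$. We add partial solutions only when their supports are disjoint. Let $\OPT=\max f$.

The marginals of $e$ at $\vs$ form a vector $f_e(\vs)=(f_{i,e}(\vs))_{i\in[k]}$. In $\R^k$, we write $\one$ for the all-ones vector, $\one_i$ for a unit vector, and $\one_I$ for the indicator vector of a set $I$.

Throughout, $f$ is non-negative and submodular in every orthant. Thus $f_e(\vs)\ge f_e(\vx)$ whenever $\vs\preceq\vx$ and $x_e=0$. If $\vz$ has support $S$, then adding its elements one by one gives
\begin{equation}\label{eq:sub}
\sum_{e\in S}f_{z_e,e}(\vs+\vz|_{S\setminus\{e\}})\ \le\ f(\vs+\vz)-f(\vs)\ \le\ \sum_{e\in S}f_{z_e,e}(\vs).
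\end{equation}
By averaging, an $r$-wise monotone function is $k$-wise monotone. For such a function the largest entry of $f_e(\vs)$ is non-negative, and so is the sum of the two largest. In particular, every partial solution extends to an orthant without loss.

We use the following sampling lemma of Feige, Mirrokni, and Vondr\'ak.

\begin{lemma}[\cite{FMV}]\label{lem:sample}
Let $h:2^V\to\R$ be submodular, and let the random set $A$ contain each element of $V$ with probability $p$, not necessarily independently. Then $\E[h(A)]\ge p\,h(V)+(1-p)h(\emptyset)$.
\end{lemma}
\begin{proof}
Order $V$, and let $m_e$ be the marginal value of $e$ with respect to the set of all its predecessors. Then $h(A)\ge h(\emptyset)+\sum_{e\in A}m_e$, with equality for $A=V$. Take expectations.
\end{proof}

\section{A Deterministic Constant-Factor Algorithm}\label{sec:const}

\begin{theorem}\label{thm:const}
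There is a deterministic algorithm that makes $O(kn)$ queries and finds a partial solution of value at least $0.13\cdot\OPT$ for every $k$-set function that is submodular in every orthant.
\end{theorem}

The basic step distributes a ground set $R$ greedily among $M$ solutions. It applies to any $g:\{0,\ldots,k\}^R\to\R_+$ that is submodular in every orthant. We allow the label $0$, with $g_{0,e}=0$.

\begin{algorithm}[ht]
\caption{Split$(g,M)$}
\begin{algorithmic}
\State $\vx^j\gets\zero$ and $B_j\gets\emptyset$ for all $j\in[M]$
\For{each $e\in R$}
\State Choose $j\in[M]$ and $i\in\{0,\ldots,k\}$ maximizing $g_{i,e}(\vx^j)$, and let $w_e$ be this maximum.
\State Add $e$ to $B_j$ and set $x^j_e\gets i$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:split}
The output of Split has $w_e\ge0$ for all $e$, and satisfies the following.
\begin{enumerate}
\item[(i)] $g(\vx^j)=g(\zero)+\sum_{e\in B_j}w_e$ for every $j$.
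\item[(ii)] $g_{i,e}(\vx^j)\le w_e$ for all $i$, $j$, and $e\notin B_j$.
\item[(iii)] Suppose that $M=m^2$ for an integer $m$. Let $O_j$ be the maximum of $g(\vx^j+\vz)$ over all $\vz$ supported in $R\setminus B_j$. Then $\frac1M\sum_jO_j\ge(1-1/m)^2\max g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is a telescoping sum. Part (ii) holds when $e$ is considered, and the marginals of $e$ can only decrease afterwards.

For (iii), let $\vo$ maximize $g$. Choose a uniformly random set $J$ of $m$ indices, and let $\vz$ be the restriction of $\vo$ to the complement of $\bigcup_{j\in J}B_j$. By Lemma~\ref{lem:sample}, $\E[g(\vz)]\ge(1-1/m)g(\vo)$. The solutions $\vz$ and $\vx^j$, $j\in J$, have disjoint supports, so
\[
\sum_{j\in J}\bigl[g(\vz+\vx^j)-g(\vz)\bigr]\ \ge\ g\Bigl(\vz+\sum_{j\in J}\vx^j\Bigr)-g(\vz)\ \ge\ -g(\vz).
\]
Hence $\frac1m\sum_{j\in J}O_j\ge(1-1/m)g(\vz)$. Taking expectations proves (iii).
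\end{proof}

A single call already gives a ratio independent of $k$ and $r$.

\begin{corollary}
The best of the three solutions returned by Split$(f,3)$ has value at least $\OPT/12$.
\end{corollary}
\begin{proof}
Let $A$ be this value, let $\vo$ be optimal, and put $\vz=\vo|_{B_1}$. Submodularity and non-negativity give $f(\vz)\le f(\vz+\vx^2)+f(\vz+\vx^3)$. By \eqref{eq:sub}, (ii), and (i), we have $f(\vz+\vx^j)\le f(\vx^j)+f(\vx^1)\le2A$ for $j=2,3$. Thus $f(\vo|_{B_1})\le4A$, and likewise for $B_2$ and $B_3$. Finally, $f(\vo)\le\sum_jf(\vo|_{B_j})$.
\end{proof}

To do better we apply Split recursively. Each part that we commit to is used only with probability $p$, which limits the harm it can do to the rest of the optimal solution.

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Let $p=2/5$, $M=m^2$, and $L=\lceil3M/2\rceil$, where $m$ is an absolute constant chosen below. We build an $M$-ary tree of depth $L$. Each node carries a set $R$ and a function $g$ on $\{0,\ldots,k\}^R$, and the root carries $U$ and $f$. At an internal node we run Split$(g,M)$. The $j$th child carries the set $R\setminus B_j$ and the function
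\[
\vz\ \mapsto\ p\,g(\vz+\vx^j)+(1-p)\,g(\vz),
\]
which is again non-negative and submodular in every orthant.

Let $\vu^1,\ldots,\vu^\ell$ be the solutions chosen on the path to a node of depth $\ell$. Their supports are disjoint from each other and from $R$, and
\begin{equation}\label{eq:avg}
g(\vz)=\E_J\Bigl[f\Bigl(\vz+\sum_{i\in J}\vu^i\Bigr)\Bigr],
\end{equation}
where $J$ contains each index in $[\ell]$ independently with probability $p$. We evaluate $g$ exactly with $2^\ell$ queries, so the whole tree takes $O(kn)$ queries. The algorithm returns the best solution $\sum_{i\in J}\vu^i$ over all leaves and all $J$. Its value is at least $g(\zero)$ for every leaf.

For the analysis, scale $f$ so that $\OPT=1$ and let $\vo$ be optimal. Follow a uniformly random path from the root. Let $(R_\ell,g_\ell)$ be its node at depth $\ell$, and let $G_\ell=\E[g_\ell(\zero)]$. Apply Lemma~\ref{lem:sample} first to the set $J$ in \eqref{eq:avg}, and then to $R_\ell$, which contains each element with probability $(1-1/M)^\ell$. This gives
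\begin{equation}\label{eq:survive}
\E[\max g_\ell]\ \ge\ \E[g_\ell(\vo|_{R_\ell})]\ \ge\ (1-p)\,\E[f(\vo|_{R_\ell})]\ \ge\ (1-p)(1-1/M)^\ell.
\end{equation}

Now consider one internal node, and put $w=\sum_ew_e$ and $\lambda=(1-1/m)^2$. By Lemma~\ref{lem:split}(i), the average of $g(\vx^j)$ is $g(\zero)+w/M$. By (ii) and \eqref{eq:sub}, $O_j\le g(\vx^j)+w$. Therefore (iii) gives
\[
g(\zero)+\frac{M+1}{M}\,w\ \ge\ \lambda\max g .
\]
The functions of the children have average value $g(\zero)+pw/M$ at $\zero$. Together with \eqref{eq:survive}, this yields
\[
G_{\ell+1}\ \ge\ \Bigl(1-\frac p{M+1}\Bigr)G_\ell+\frac{\lambda p(1-p)}{M+1}\Bigl(1-\frac1M\Bigr)^\ell .
\]
Since $G_0\ge0$, we obtain
\[
G_L\ \ge\ \frac{\lambda p(1-p)}{M+1}\sum_{\ell=0}^{L-1}\Bigl(1-\frac1M\Bigr)^\ell\Bigl(1-\frac p{M+1}\Bigr)^{L-1-\ell}.
\]
The right-hand side depends only on $m$. As $m\to\infty$, it converges to
\[
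p(1-p)\int_0^{3/2}\mathrm{e}^{-t-p(3/2-t)}\,dt=\tfrac25\bigl(\mathrm{e}^{-3/5}-\mathrm{e}^{-3/2}\bigr)>0.1302 .
\]
So $G_L\ge0.13$ for a sufficiently large constant $m$.
\end{proof}

\section{A Deterministic Algorithm for Small $r$}\label{sec:small}

The next result, combined with Theorem~\ref{thm:const}, proves Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:small}
For every integer $m\ge2$ there is a deterministic algorithm with ratio $2/(r+2)-6/m$ for functions that are submodular in every orthant and $r$-wise monotone, where $2\le r\le k$. It makes $O(kn)$ queries, with a hidden constant that depends only on $m$.
\end{theorem}

The algorithm labels a block of elements in two ways at once. Where the two labelings differ, a single monotonicity inequality accounts for both labels. Blocks are chosen so that their elements have little effect on each other's marginals.

Put $Q=m^3$, $M=Q^2+1$, and $L=MQ$. Let $\tau_e(\vs)\ge0$ denote the sum of the two largest entries of $f_e(\vs)$. A \emph{node} is a pair $(\vs,R)$ in which the elements of $R$ are unlabeled in $\vs$. The procedure Branch turns a node into $2QM$ children. In it, a \emph{best} label is one with the largest marginal for $e$.

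\begin{algorithm}[ht]
\caption{Branch$(\vs,R)$}
\begin{algorithmic}
\State $B_j\gets\emptyset$ and $\vu^{j,q}\gets\vs$, $\vv^{j,q}\gets\vs$ for all $j\in[M]$ and $q\in[Q]$
\For{each $e\in R$}
\State Let $a\ge b$ be the two largest entries of $f_e(\vs)$.
\State $\theta\gets(a-b)/(a+b)$ if $b>0$, and $\theta\gets1$ otherwise
\State $D_{e,j}\gets\sum_{q=1}^Q\bigl[2\tau_e(\vs)-\tau_e(\vu^{j,q})-\tau_e(\vv^{j,q})\bigr]$ for all $j\in[M]$
\State Choose $j$ minimizing $D_{e,j}$, let $D_e$ be this minimum, and add $e$ to $B_j$.
\For{$q=1$ \textbf{to} $Q$}
\State Let $i$ be a best label at $\vu^{j,q}$, and let $i'$ be a best label in $[k]\setminus\{i\}$ at $\vv^{j,q}$.
\State $u^{j,q}_e\gets i$
\State $v^{j,q}_e\gets i$ if $a-b>D_e$ and $q\le\lceil\theta Q\rceil$, and $v^{j,q}_e\gets i'$ otherwise
\EndFor
\EndFor
\State \Return the nodes $(\vu^{j,q},R\setminus B_j)$ and $(\vv^{j,q},R\setminus B_j)$ for all $j$ and $q$
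\end{algorithmic}
\end{algorithm}

The full algorithm first runs Split$(f,m^2)$. From each of the resulting nodes $(\vx^j,U\setminus B_j)$ it grows a tree of depth $L$ with Branch. It returns the best solution at a leaf.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
The number of nodes depends only on $m$, and each takes $O(QMkn)$ queries.

Let $w_e$ be the numbers computed by Split. By Lemma~\ref{lem:split}(i), $w=\sum_ew_e\le m^2\,\OPT$. By (iii), there are a root $(\vs_0,R_0)$ and a labeling $\vo$ of all of $R_0$ with
\[
f(\vs_0+\vo)\ge(1-2/m)\OPT .
\]
By (ii), at every node $(\vs,R)$ of the tree with this root, all marginals of $e\in R$ are at most $w_e$. For such a node define
\[
V=f(\vs+\vo|_R)+\frac r2f(\vs),\qquad W=\sum_{e\in R}\tau_e(\vs).
\]
Let $V'$ and $W'$ be these quantities at a uniformly random child. Lemma~\ref{lem:step} below shows that
\begin{equation}\label{eq:step}
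\E[V']\ \ge\ V-\frac rQ\,\E[W-W']-\frac r{2QM}\sum_{e\in R}w_e .
\end{equation}
Follow a uniformly random path $(\vs_\ell,R_\ell)$ from the root and sum \eqref{eq:step} along it. We have $0\le W\le2w$, and each element of $R_0$ lies in $R_\ell$ with probability $(1-1/M)^\ell$. Hence
\[
\E\Bigl[f(\vs_L+\vo|_{R_L})+\frac r2f(\vs_L)\Bigr]\ \ge\ f(\vs_0+\vo)-\frac{2rw}Q-\frac{rw}{2Q}.
\]
By \eqref{eq:sub}, $\E[f(\vs_L+\vo|_{R_L})-f(\vs_L)]\le(1-1/M)^Lw\le w/Q$. Since $w/Q\le\OPT/m$, it follows that
\[
\Bigl(1+\frac r2\Bigr)\E[f(\vs_L)]\ \ge\ \Bigl(1-\frac{2+3r}m\Bigr)\OPT .
\]
Some leaf is at least as good as this expectation, and $(2+3r)/(1+r/2)\le6$.
\end{proof}

To prove \eqref{eq:step}, we first bound the loss from replacing $\vo$ on a block by one of two labelings. The argument extends an inequality proved in~\cite{WZ} for $r=2$.

\begin{lemma}\label{lem:two}
Let $\vs\preceq\vz$, and let $B$ be a set of elements unlabeled in $\vz$. Let $\vo$, $\vx$, and $\vx'$ have support $B$. For $e\in B$ put $\mu_e=\max_{i\in[k]\setminus\{x_e\}}f_{i,e}(\vs)$ and
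\[
\ell_e=\begin{cases}
0,& x_e=x'_e=o_e,\\
f_{o_e,e}(\vs)+(r-1)\mu_e,& x_e=x'_e\ne o_e,\\
f_{o_e,e}(\vs)+\frac{r-2}2\,\mu_e,& x_e\ne x'_e.
\end{cases}
\]
Then $f(\vz+\vo)-\frac12[f(\vz+\vx)+f(\vz+\vx')]\le\sum_{e\in B}\ell_e$.
\end{lemma}
\begin{proof}
Let $C=\{e\in B:x_e\ne x'_e\}$. Starting from $\vz+\vo$, change $o_e$ to $x_e$ for the elements of $B\setminus C$, one at a time. Each actual change loses $t_{o_e}-t_{x_e}$, where $t\le f_e(\vs)$ is a vector of marginals of $e$. By $r$-wise monotonicity, $-t_{x_e}\le(r-1)\mu_e$, so the loss is at most $\ell_e$.

We arrive at $\vz'+\vo|_C$, where $\vz'=\vz+\vx|_{B\setminus C}$. By \eqref{eq:sub},
\[
f(\vz'+\vo|_C)-f(\vz')\le\sum_{e\in C}f_{o_e,e}(\vs).
\]
Order $C$. For $e\in C$, let $\vz^e$ extend $\vz'$ by the labels of $\vx$ on the predecessors of $e$ and by those of $\vx'$ on its successors. Add $\vx|_C$ to $\vz'$ in increasing order, and separately add $\vx'|_C$ to $\vz'$ in decreasing order. In both cases, the solution to which $e$ is added is a restriction of $\vz^e$. Thus
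\[
f(\vz+\vx)+f(\vz+\vx')-2f(\vz')\ \ge\ \sum_{e\in C}\bigl[f_{x_e,e}(\vz^e)+f_{x'_e,e}(\vz^e)\bigr]\ \ge\ -(r-2)\sum_{e\in C}\mu_e ,
\]
where the last step uses $r$-wise monotonicity at $\vz^e$. Combining the three estimates proves the lemma.
\end{proof}

\begin{lemma}\label{lem:step}
Inequality \eqref{eq:step} holds at every internal node of the tree rooted at $(\vs_0,R_0)$.
\end{lemma}
\begin{proof}
For $e\in B_j$, let $\gamma_e$ be the average increase in value of the $2Q$ solutions $\vu^{j,q},\vv^{j,q}$ when $e$ is labeled. For each $q$, apply Lemma~\ref{lem:two} with $B=B_j$, with $\vz=\vs+\vo|_{R\setminus B_j}$, and with the restrictions of $\vo,\vu^{j,q},\vv^{j,q}$ to $B_j$. Let $\bar\ell_e$ be the average of $\ell_e$ over $q$. Then
\[
\E[V']-V\ \ge\ \frac1M\sum_{e\in R}\Bigl(\frac r2\gamma_e-\bar\ell_e\Bigr).
\]
We claim that
\begin{equation}\label{eq:element}
\bar\ell_e\ \le\ \frac r2\Bigl(\gamma_e+D_e+\frac{w_e}Q\Bigr).
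\end{equation}
Consider the moment at which $e$ is labeled. The largest and the second largest marginal of $e$ can only decrease when a solution is extended. So at each of the $2Q$ solutions they are at least $a-D_e$ and $b-D_e$, respectively.

Suppose first that $a-b\le D_e$. Then the two labels differ for every $q$, and $\bar\ell_e\le\frac r2a$. For each $q$ the two increases sum to at least $a+b-D_e$. Thus $\gamma_e\ge a-D_e$, and \eqref{eq:element} follows.

Suppose next that $a-b>D_e$. The best label $i^*$ at $\vs$ is then the unique best label at all $2Q$ solutions, since every other label has marginal at most $b<a-D_e$. So $\mu_e=b$ for every $q$. With $\theta'=\lceil\theta Q\rceil/Q$, we have
\[
\gamma_e+D_e\ \ge\ \theta'a+(1-\theta')\frac{a+b}2,\qquad
\bar\ell_e\ \le\ \begin{cases}\frac r2(1-\theta')a,& o_e=i^*,\\[2pt] \frac r2(1+\theta')b,& o_e\ne i^*.\end{cases}
\]
If $b\le0$, then $\theta'=1$ and $\bar\ell_e\le0\le\gamma_e+D_e$. If $b>0$, then $\theta\le\theta'\le\theta+1/Q$ and $b\le w_e$ give
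\[
\gamma_e+D_e\ge\frac{a^2+b^2}{a+b},\qquad \bar\ell_e\le\frac r2\Bigl(\frac{2ab}{a+b}+\frac{w_e}Q\Bigr).
\]
This proves \eqref{eq:element}.

Finally, $e$ remains available in the children of all $M-1$ blocks that do not contain it. The function $\tau_e$ is non-negative and does not increase when a solution is extended. Therefore
\[
\E[W-W']\ \ge\ \frac1{2QM}\sum_{e\in R}\ \sum_{j:\,e\notin B_j}D_{e,j}\ \ge\ \frac{M-1}{2QM}\sum_{e\in R}D_e\ =\ \frac Q{2M}\sum_{e\in R}D_e .
\]
Summing \eqref{eq:element} over $e$ now gives \eqref{eq:step}.
\end{proof}

\section{Randomized Algorithms}\label{sec:rand}

Both algorithms of this section start from the greedy scheme of~\cite{WZ}. Let $\vo$ be an optimal orthant, $\vs$ the current solution, and $R$ the set of unlabeled elements. For $e\in R$ put
\begin{equation}\label{eq:yt}
y=f_e(\vs),\qquad t=f_e(\vs+\vo|_{R\setminus\{e\}})\le y .
\end{equation}
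If $e$ receives a label drawn from a distribution $p$, then $f(\vs+\vo|_R)+cf(\vs)$ changes in expectation by
\begin{equation}\label{eq:surplus}
\sigma_e=c\ip yp-\ip t{\one_{o_e}-p}.
\end{equation}
This quantity starts at $\OPT+cf(\zero)$ and ends at $(1+c)f(\vs)$. So if $\sigma_e\ge0$ at every step, the ratio is at least $1/(1+c)$.

\subsection{Analysis for $3\le r<k$}\label{sec:rlessk}

\begin{theorem}\label{thm:rlessk}
For $3\le r<k$, there is a randomized polynomial-time algorithm with ratio $4/(3+\sqrt{8r+1})$ for functions that are submodular in every orthant and $r$-wise monotone. It makes $O(kn)$ queries.
\end{theorem}

For $r=3$ the ratio is $1/2$, which is optimal as $k\to\infty$ by the lower bounds for monotone functions in~\cite{ITY,Chen}.

\begin{proof}
Let $c\ge1$ solve $c(2c+1)=r$, so that the claimed ratio is $1/(1+c)$. The cone
\[
K=\{\nu\in\R^k_+:\ r\|\nu\|_\infty\le\|\nu\|_1\}
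\]
is generated by the vectors $\one_I$ with $|I|=r$, so $\ip t\nu\ge0$ for $\nu\in K$. Let $P$ be the polytope of tuples $(p,\nu^1,\ldots,\nu^k)$ in which $p$ is a distribution, $\nu^j\in K$, and $p-\one_j\le\nu^j\le\one$. If $o_e=j$, then
\[
\ip t{\one_j-p}\le\ip t{\one_j-p+\nu^j}\le\ip y{\one_j-p+\nu^j}.
\]
It therefore suffices to find, by linear programming, a point of $P$ with $\ip y{(1+c)p-\one_j-\nu^j}\ge0$ for all $j$. By the minimax theorem, such a point exists if each convex combination of these $k$ inequalities can be satisfied in $P$. This follows from $\ip y\one\ge0$ and the next lemma.
\end{proof}

\begin{lemma}
For every distribution $\pi$ on $[k]$, there is a point of $P$ at which $(1+c)p-\pi-\sum_j\pi_j\nu^j$ is a non-negative multiple of $\one$.
\end{lemma}
\begin{proof}
Let $p\ge0$ with $\|p\|_1\le1$, and put $m_j=\max_{i\ne j}p_i$. Define $\nu^j_j=0$ and $\nu^j_i=\max\{p_i,h\}$ for $i\ne j$, where $h\in[0,m_j]$ is least such that $\|\nu^j\|_1\ge rm_j$. Such an $h$ exists because $k-1\ge r$. The vector $\nu^j$ lies in $K$, depends continuously on $p$, and satisfies
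\[
\|\nu^j\|_1=\max\{\|p\|_1-p_j,\ rm_j\}.
\]
Put $c'=\max\{c,\sum_j\pi_j\|\nu^j\|_1\}$. Brouwer's theorem provides such a $p$ with
\begin{equation}\label{eq:fixed}
(1+c')p=\pi+\sum_j\pi_j\nu^j .
\end{equation}

Suppose that $c'>c$. Then $c'=\sum_j\pi_j\|\nu^j\|_1$ and $\|p\|_1=1$. Rename the labels so that $p_1\ge p_2\ge\cdots\ge p_k$, and let $x=\pi_1$. We have $\nu^j_1=p_1$ for $j\ne1$, as well as $\nu^1_2=p_2$ and $\nu^j_2\le1$. So the first two coordinates of \eqref{eq:fixed} give
\[
p_1=\frac x{c'+x},\qquad p_2\le\frac{1-x}{c'+1-x}.
\]
If $rp_1\le1$, then all $\|\nu^j\|_1\le1$, and $c'\le1\le c$. Otherwise $\|\nu^j\|_1=rp_1$ for all $j\ne1$, and $\|\nu^1\|_1$ is either $1-p_1$ or $rp_2$. In the first case, $c'=x(1-p_1)+(1-x)rp_1$ simplifies to $c'^2=rx(1-x)\le r/4\le c^2$. In the second,
\[
c'=r\bigl(xp_2+(1-x)p_1\bigr)\le r\,\frac{(2c'+1)\,x(1-x)}{c'^2+c'+x(1-x)}\le\frac r{2c'+1},
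\]
and again $c'\le c$. This contradiction shows that $c'=c$.

Add $\theta\one$ to $p$ and to every $\nu^j$, where $\theta=(1-\|p\|_1)/k$. The result lies in $P$, and by \eqref{eq:fixed} the vector in the statement equals $c\theta\one$.
\end{proof}

\subsection{Analysis for $r=k$}

In this subsection $k\ge9$, the function $f$ is $k$-wise monotone, and
\[
c=\sqrt{k/2},\qquad \alpha=\frac1{1+c},\qquad \rho=\frac k{4(k-2)},\qquad \gamma=\Bigl(1-\frac2c\Bigr)^2 .
\]
Note that $c>2$ and $\alpha=\rho(1-\gamma)$.

We run the randomized greedy algorithm of~\cite{WZ}, choosing the next element uniformly from $R$. Its distribution $p$ is proportional to the positive part $y^+$ of $y$, and is arbitrary if $y^+=0$. Before each step, we record for every $e\in R$ a set $P_e$ of two labels with the largest marginals at $\vs$. We then complete a copy of $\vs$ by the algorithm of Lemma~\ref{lem:pair} below. The output is the best of the $n+1$ orthants obtained. The idea is that the greedy analysis is nearly tight only if the sets $P_e$ mostly contain the optimal labels, and in that case the completion does better.

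\begin{theorem}\label{thm:kwise}
For every fixed $k\ge9$, this algorithm runs in polynomial time and has ratio at least
\[
\frac{1+\delta}{1+\sqrt{k/2}},\qquad\text{where }\ \delta=\frac{\gamma^2}{100\,ck^2}>0 .
\]
\end{theorem}
\begin{proof}
Scale $f$ so that $\OPT=1$. After $j$ greedy steps, let
\[
G_j=\E[f(\vs)],\qquad H_j=\E[f(\vs+\vo|_R)],\qquad S_j=\E\Bigl[\sum_{e\in R}\sigma_e\Bigr].
\]
The next step increases $H_j+cG_j$ by $S_j/(n-j)$, which is non-negative by Lemma~\ref{lem:surplus}. In particular, $H_j+cG_j\ge1$. If $G_n\ge\alpha(1+\delta)$ we are done, so assume that
\begin{equation}\label{eq:tight}
cG_0+\sum_{j<n}\frac{S_j}{n-j}<\delta .
\end{equation}
Let $\eta=\gamma/(12c)$. By \eqref{eq:tight}, some $j$ with $0\le j\le\eta n$ has $S_j\le\delta/\eta$.

By \eqref{eq:sub}, the numbers $t_{o_e}$ from \eqref{eq:yt} sum to at most $1$ over $e\in R$. Lemma~\ref{lem:surplus}(i) thus gives $G_{i+1}-G_i\le(3k^2S_i+2)/(n-i)$ for every $i$. With \eqref{eq:tight}, we get $G_j\le3k^2\delta+3\eta$.

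After step $j$, change $o_e$ to a label of $P_e$ for each $e\in R$ with $o_e\notin P_e$, one element at a time. At any extension of $\vs$, the marginals of $e$ lie between $-(k-1)\|y^+\|_\infty$ and $\|y^+\|_\infty$. So each change lowers $f(\vs+\vo|_R)$ by at most $k\|y^+\|_\infty$, which is at most $3k^2\sigma_e$ by Lemma~\ref{lem:surplus}(ii). By Lemma~\ref{lem:pair} with $\varepsilon=\rho\gamma/4$, the completion started at this point has expected value at least
\begin{align*}
\rho\bigl(H_j-3k^2S_j+2G_j\bigr)-\varepsilon
&\ge\rho\bigl(1-cG_j-3k^2\delta/\eta-\gamma/4\bigr)\\
&\ge\rho\bigl(1-(0.03+0.25+0.36+0.25)\gamma\bigr)\\
&\ge\rho(1-\gamma)(1+\delta)=\alpha(1+\delta).
\end{align*}
The last inequality uses $\delta\le\gamma/100$.
\end{proof}

The first of the two lemmas extracts the slack from the analysis in~\cite{WZ}.

\begin{lemma}\label{lem:surplus}
For the greedy distribution we have $\sigma_e\ge0$. Moreover,
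\begin{enumerate}
\item[(i)] $\|y^+\|_\infty\le3k^2\sigma_e+2t_{o_e}$, and
\item[(ii)] if $o_e\notin P_e$, then $\|y^+\|_\infty\le3k\sigma_e$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $b=y^+$ and $o=o_e$. If $b=0$, then $k$-wise monotonicity forces $y=t=0$, and the claims hold. Otherwise scale so that $\|b\|_\infty=1$. Let $\beta=\|b\|_1\le k$, and let $\ell$ maximize $b_\ell$ over $\ell\ne o$.

The vector $\beta\one_o-b+b_\ell\one$ is non-negative, and its entry $o$ is at least $2b_\ell$. Since $\ip t\one\ge0$ and $t\le b$,
\[
\ip t{\beta\one_o-b}\ \le\ \ip b{\beta\one_o-b+b_\ell\one}-2b_\ell(b_o-t_o).
\]
Therefore
\begin{align*}
\beta\sigma_e&\ge2b_\ell(b_o-t_o)+(1+c)\|b\|_2^2-\beta(b_o+b_\ell)\\
&=2b_\ell(b_o-t_o)+(b_\ell-b_o)^2+\frac{1+c}2\sum_{i\ne o,\ell}\bigl[(b_i-\alpha b_\ell)^2+(b_i-\alpha b_o)^2\bigr].
\end{align*}
The equality is the sum-of-squares identity of~\cite{WZ}, and follows from $(k-2)\alpha=2(c-1)$. All terms are non-negative, so $\sigma_e\ge0$.

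For (i), if $b_\ell=1$ then $k\sigma_e\ge2(b_o-t_o)+(1-b_o)^2\ge1-2t_o$. Otherwise $b_o=1$, and we may assume that $t_o\le1/2$. Then $k\sigma_e\ge b_\ell+(1-b_\ell)^2\ge3/4$, whereas $1-2t_o\le2k$ because $t_o\ge-(k-1)$.

For (ii), we have $b_\ell=1$, and some $i\notin\{o,\ell\}$ has $b_i\ge b_o$. Since $\frac{1+c}2(1-\alpha)^2\ge\frac23$, we get $k\sigma_e\ge(1-b_o)^2+\frac23b_o^2\ge\frac25$.
\end{proof}

The second lemma treats the case of two candidate labels per element. Like the double greedy algorithm~\cite{BFNS}, its algorithm consults marginals both at the current solution and at a larger one. It may also assign labels that are not candidates.

\begin{lemma}\label{lem:pair}
Let $\vs_0$ be a partial solution with unlabeled set $R$, and suppose that a set $P_e$ of two labels is given for each $e\in R$. In time polynomial in $n$, $k$, and $1/\varepsilon$, one can compute a random orthant $\vs$ such that
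\[
\E[f(\vs)]\ \ge\ \rho\bigl(f(\vs_0+\vo)+2f(\vs_0)\bigr)-\varepsilon\,\OPT
\]
for every $\vo$ with support $R$ and with $o_e\in P_e$ for all $e\in R$.
\end{lemma}
\begin{proof}
Put $\lambda=\frac{k-8}{k-4}$, $\mu=\frac{k-8}k$, and $\omega=\frac1{2(k-2)}$. We use the identities
\begin{equation}\label{eq:ids}
3+\mu=\frac1\rho,\quad \rho(\lambda+\mu)=\frac\lambda2,\quad
\frac{\lambda-\mu}4=(\lambda+\mu)\omega=\frac\lambda k,\quad
\frac\lambda k+\frac{1-\lambda}4=\frac2k .
\end{equation}
Let $\vx$ give each $e\in R$ an independent uniform label from $P_e$. Let $\vz$ be the restriction of $\vo$ to the elements on which it agrees with $\vx$. The algorithm labels the elements of $R$ one at a time. If $\vs$ is its current solution and $T$ is the set still unlabeled, define
\[
\Pi=(2-\lambda)f(\vs)+2\lambda\,\E[f(\vs+\vz|_T)]+\mu\,\E[f(\vs+\vx|_T)]+(1-\lambda)f(\vs+\vo|_T),
\]
where the expectations are over $\vx$. By Lemma~\ref{lem:sample} and non-negativity, $\Pi\ge f(\vs_0+\vo)+2f(\vs_0)$ at the start. At the end, $\Pi=f(\vs)/\rho$. We show how to label an element $e$ without decreasing $\Pi$ in expectation.

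Rename the labels so that $P_e=\{1,2\}$, and let $N=\{3,\ldots,k\}$. Write $j=o_e$ and $\bar\jmath=3-j$. With $T'=T\setminus\{e\}$, put
\[
y=f_e(\vs),\quad h=\E[f_e(\vs+\vz|_{T'})],\quad y'=\E[f_e(\vs+\vx|_{T'})],\quad t=f_e(\vs+\vo|_{T'}).
\]
Then $y\ge h\ge y'$ and $h\ge t$. Let $Y=\ip y\one\ge0$. If $v\in\{y',t\}$, $\nu\ge0$, and $C\le\nu\one$, then $k$-wise monotonicity gives
\begin{equation}\label{eq:move}
\ip vC\ \ge\ \ip v{C-\nu\one}\ \ge\ \ip yC-\nu Y .
\end{equation}
For $\xi\in[-\frac12,\frac12]$, consider the distribution
\[
p=\bigl(\tfrac14+\rho\xi,\ \tfrac14-\rho\xi,\ \omega,\ldots,\omega\bigr).
\]
For $i=1,2$ we have $p_i\le\frac12$ and $(1-\lambda)p_i\ge(1-\lambda)(\frac14-\frac\rho2)=\omega$. Drawing the label of $e$ from $p$ changes $\Pi$ in expectation by
\begin{equation}\label{eq:change}
(2-\lambda)\ip yp+2\lambda\ip h{p-\tfrac12\one_j}+\mu\ip{y'}{p-\tfrac12\one_{\{1,2\}}}+(1-\lambda)\ip t{p-\one_j}.
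\end{equation}
The second term is at least
\[
2\lambda(p_j-\tfrac12)y_j+2\lambda p_{\bar\jmath}\,y'_{\bar\jmath}+\lambda\omega\ip{y'+t}{\one_N}.
\]
After this substitution, the coefficient vector of $t$ is $C^j=(1-\lambda)(p-\one_j)+\lambda\omega\one_N$, whose largest entry is $(1-\lambda)p_{\bar\jmath}$. By \eqref{eq:move}, the change \eqref{eq:change} is at least
\[
L_j(\xi)=\ip y{A^j}+\ip{y'}{B^j}-(1-\lambda)p_{\bar\jmath}\,Y,
\]
where
\begin{align*}
A^j&=(2-\lambda)p+2\lambda(p_j-\tfrac12)\one_j+C^j,\\
B^j&=\mu\bigl(p-\tfrac12\one_{\{1,2\}}\bigr)+2\lambda p_{\bar\jmath}\one_{\bar\jmath}+\lambda\omega\one_N .
\end{align*}
The functions $L_1$ and $L_2$ are affine in $\xi$ and do not depend on $\vo$.

Average over $j=1,2$ with weights $\frac12+\xi$ and $\frac12-\xi$, and call the resulting vectors $A$ and $B$. Since $A^j+B^j=p/\rho-\one_j-\frac\mu2\one_{\{1,2\}}$, we have $A+B=\frac2k\one$. By \eqref{eq:ids},
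\[
B_1=B_2=\frac\lambda k-2\lambda\rho\xi^2,\qquad B_i=\frac\lambda k\quad(i\in N).
\]
The average of $p_{\bar\jmath}$ is $\frac14-2\rho\xi^2\le\frac14$. Applying \eqref{eq:move} to $y'$ and $B$, we obtain
\[
(\tfrac12+\xi)L_1(\xi)+(\tfrac12-\xi)L_2(\xi)\ \ge\ \Bigl(\frac2k-\frac\lambda k-\frac{1-\lambda}4\Bigr)Y=0
\]
for every $\xi$. If $L_1(\xi)=L_2(\xi)$ for some $\xi$, then both are non-negative there. If $L_1<L_2$ throughout, then both are non-negative at $\xi=\frac12$. In the remaining case both are non-negative at $\xi=-\frac12$. So it suffices to choose $\xi$ maximizing $\min\{L_1,L_2\}$.

The vector $y$ is known exactly. Each entry of $y'$ is the mean of a random variable in $[-\OPT,\OPT]$, so polynomially many samples estimate $y'$ with expected error at most $\varepsilon\,\OPT/(6n)$ in the maximum norm. As $\|B^j\|_1\le3$, using the estimate loses at most $\varepsilon\,\OPT/n$ per step in expectation.
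\end{proof}

\section{Inapproximability for $r=k$}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Fix $k\ge3$ and $\varepsilon>0$, and let
\[
\rho_k=\begin{cases}1/(1+\sqrt{k/2}),&k\le8,\\ k/(4(k-2)),&k\ge8.\end{cases}
\]
Every randomized algorithm with ratio $\rho_k+\varepsilon$ for functions that are submodular in every orthant and $k$-wise monotone makes $2^{\Omega(n)}$ queries in the worst case.
\end{theorem}
\begin{proof}
Let $\lambda=\min\{\sqrt{k/2},2\}$, and let $\eta>0$ be small. For $u,v,w\ge0$ with $u+v+w\le1$, define
\[
\Psi(u,v,w)=u+v-\frac\lambda2(u+v)^2+\frac\lambda2\bigl((|u-v|-\eta)^+\bigr)^2+B(w)+\eta(u+v+w),
\]
where
\[
B(w)=\frac2{k-2}\int_0^w\bigl(\lambda(1-z)-1\bigr)^+dz .
\]
Choose $\vo\in\{1,2\}^U$ uniformly at random. Set $f(\vx)=\Psi(u,v,w)$, where $u$, $v$, and $w$ are the fractions of elements with $x_e=o_e$, $x_e=3-o_e$, and $x_e\ge3$, respectively. Since $\lambda\le2$, this function is non-negative.

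The function $T(z)=\operatorname{sign}(z)(|z|-\eta)^+$ is non-decreasing and $1$-Lipschitz, and
\[
\Psi_u=1+\eta-\lambda(u+v)+\lambda T(u-v),\quad
\Psi_v=1+\eta-\lambda(u+v)-\lambda T(u-v),\quad
\Psi_w=\eta+B'(w).
\]
Each of these is non-increasing in every variable, so $f$ is submodular in every orthant. Also,
\[
\Psi_u+\Psi_v+(k-2)\Psi_w=k\eta+2-2\lambda(u+v)+2\bigl(\lambda(1-w)-1\bigr)^+\ge k\eta .
\]
Each partial derivative is $4$-Lipschitz in its own variable. So the $k$ marginals of an element sum to at least $k(\eta-2/n)/n$, and $f$ is $k$-wise monotone for $n\ge2/\eta$. The maximum of $f$ does not depend on $\vo$, and is at least $f(\vo)\ge1-\eta$.

Call $\vx$ \emph{balanced} if $|u-v|\le\eta$. Let $f_0$ be defined like $f$, but without the term containing $|u-v|$. Then $f_0$ does not depend on $\vo$, it agrees with $f$ on balanced solutions, and
\[
f_0\ \le\ \frac1{2\lambda}+\frac{(\lambda-1)^2}{\lambda(k-2)}+\eta\ =\ \rho_k+\eta .
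\]
By Hoeffding's inequality, a fixed solution is unbalanced with probability at most $2\mathrm{e}^{-\eta^2n/2}$.

Fix the random bits of an algorithm that makes at most $q$ queries, and answer its queries by $f_0$. Except with probability $2(q+1)\mathrm{e}^{-\eta^2n/2}$ over $\vo$, all its queries and its output are balanced. In that case it behaves identically on $f$. Averaging over the random bits, its ratio on some instance is at most
\[
\frac{\rho_k+\eta}{1-\eta}+2(q+1)\mathrm{e}^{-\eta^2n/2}.
\]
For small enough $\eta$, this is below $\rho_k+\varepsilon$ unless $q=2^{\Omega(n)}$.
\end{proof}

The case $k=2$ was settled in~\cite{WZ}. Together with Theorems~\ref{thm:kwise} and~\ref{thm:hard}, this gives the following.

\begin{corollary}
For $r=k\ge2$, the ratio $1/(1+\sqrt{k/2})$ is the best constant attainable with polynomially many queries if and only if $k\le8$.
\end{corollary}

\section{Conclusion}

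A constant ratio is attainable deterministically with linearly many queries at every level of the hierarchy. The proof uses the non-negativity of $f$ at solutions that the algorithm never returns, whereas the greedy analyses of~\cite{WZ} use it only at $\zero$. The same feature explains the change at $k=8$. The quadratic that matches the greedy ratio in Theorem~\ref{thm:hard} has $\lambda=\sqrt{k/2}$, and it takes negative values once $\lambda>2$.

We have not shown that our deterministic ratios are optimal for $r\ge3$, and we do not know whether deterministic algorithms can match randomized ones there. The exact randomized threshold for $r=k\ge9$ also remains open. For $k=9$, our results place it between $0.3203$ and $0.3215$. Lemma~\ref{lem:pair} approaches the upper bound $k/(4(k-2))$ when two candidate labels per element are known, and it would be interesting to know for which $k$ this information is unnecessary.

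\end{document}
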